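\documentclass[10pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\heta}{\widehat{\eta}}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\title{When are suprema data a sampled diffusion?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Daily maximal temperatures are modelled either as the suprema of a diffusion, or directly as a sampled diffusion or a Markov chain. This paper determines when the two descriptions agree. A stationary scalar diffusion is cut into windows of independent and identically distributed lengths, and only the supremum over each window is kept. We prove that these suprema form a Markov chain if and only if the lengths are exponential. They then have exactly the law of a second diffusion observed at Poisson times, with the same volatility and the same spectrum. This transformation is a bijection, it is inverted by taking infima, and the transformations of different rates commute. For windows of constant length, the suprema are not Markov of any order, and the error of a first-order chain has a sign. Such a chain overestimates the probability of three consecutive hot days for every diffusion, and that of any longer run for the Ornstein-Uhlenbeck process.
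\end{abstract}

\section{Introduction}

The risk of a heat wave depends on the joint law of the maximal temperatures of several consecutive days. Two kinds of models are in use for this law. In \cite{BDGMR}, the temperature is a stationary Ornstein-Uhlenbeck (OU) process and the data are its daily suprema. The parameters are estimated from the law of one supremum, and the risk measures are then simulated. Other works put the dynamic directly on the data. The authors of \cite{BDH} fit a discretised diffusion to daily extremes and leave aside the effect of the maximisation. First-order Markov chains are used for temperature extremes in \cite{STC}, \cite{WT} and \cite{MBSF}.

The purpose of this paper is to decide whether both descriptions can be right at once. \emph{Can the successive suprema of a diffusion have the law of the successive values of another diffusion?} We allow windows of random length and find that this happens exactly when the windows are exponential (Theorem \ref{thm:main}). The second diffusion is then explicit, and its infima give back the first one (Theorem \ref{thm:exp}). For daily windows, no Markov chain of finite order is exact, and we find the direction in which the best first-order chain is wrong (Theorem \ref{thm:risk}).

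Splitting a path at its maximum is a classical technique, see \cite{Wi}, and \cite{GP} for L\'evy processes. Our starting point is the joint law of the maximum, its location and the endpoint, obtained in \cite{CFS} (see also \cite{Fi}). The Markov property for exponential windows follows at once from that law. For a Brownian motion with drift, it reduces to the Wiener-Hopf factorisation, whose two factors commute. For Markov chains, the link between Wiener-Hopf and triangular factorisations is studied in \cite{Vi}. Exchanging two such factors is known as a Darboux transformation, and it preserves the spectrum (see \cite{De}). It is applied to birth-death chains in \cite{GI}, and to diffusions in \cite{KY} by means of $h$-transforms and Siegmund duality. Exponential times also make explicit the construction of a diffusion with a given marginal in \cite{CHO}. To our knowledge, the identification of the suprema with a sampled Darboux transform, its inversion by infima, the characterisation of exponential windows and the comparison for daily windows are new.

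Section 2 states the problem and its answer. Section 3 contains the construction of the second diffusion and the proof that no other window law works. Section 4 deals with risk measures and with the OU process.

\section{Embedding Problem}

Let $\sigma$ be a smooth positive function on $\R$ such that $1/\sigma$ is integrable neither at $-\infty$ nor at $+\infty$. Let $\Pc$ be the set of smooth positive probability densities on $\R$. The \emph{stationary diffusion} with volatility $\sigma$ and density $\pi\in\Pc$ is the solution of
\[
\dd X_t=\frac{(\sigma^2\pi)'}{2\pi}(X_t)\,\dd t+\sigma(X_t)\,\dd B_t,\qquad X_0\sim\pi .
\]
It is recurrent and reversible, and we write $L$ for its generator. Every positive recurrent diffusion on $\R$ with volatility $\sigma$ and smooth drift has this form. The model of \cite{BDGMR} is the OU process $\dd X_t=l\beta(\mu-X_t)\dd t+\sqrt\beta\,\dd B_t$, for which $\pi$ is the $\mathcal N(\mu,\frac1{2l})$ density.

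Let $0=T_0<T_1<\cdots$ be times whose increments are independent, with a common law $\eta$ on $]0,\infty[$. These times are independent of the diffusions and are not observed. We set
\[
S_n=S_n(X)=\sup_{T_{n-1}\leq t\leq T_n}X_t,\qquad I_n(X)=\inf_{T_{n-1}\leq t\leq T_n}X_t .
\]
Daily data correspond to $\eta=\delta_h$ with $h=1$.

\begin{theorem}\label{thm:main}
For any stationary diffusion $X$ and any law $\eta$, the following are equivalent.
\begin{itemize}
\item[(i)] There is a stationary diffusion $Y$ such that $(S_n)_{n\geq1}$ has the law of $(Y_{T_n})_{n\geq1}$.
\item[(ii)] $(S_n)_{n\geq1}$ is a Markov chain.
\item[(iii)] $\eta$ is exponential.
\end{itemize}
If $\int t^{-1/2}\eta(\dd t)<\infty$, in particular if the windows are constant, they are also equivalent to:
\begin{itemize}
\item[(iv)] $(S_n)_{n\geq1}$ is a Markov chain of some finite order.
\end{itemize}
\end{theorem}

\begin{remark}
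The increasing diffeomorphism $x\mapsto\sqrt2\int_0^x\dd y/\sigma(y)$ of $\R$ commutes with suprema and infima, and turns the volatility into $\sqrt2$. In all proofs we may therefore assume that $\sigma^2=2$. Then $L\phi=(\pi\phi')'/\pi$, the speed measure is $\pi(x)\dd x$ and the scale measure is $\dd x/\pi(x)$. By the Cauchy-Schwarz inequality, $1/\pi$ is integrable at neither end of $\R$.
\end{remark}

\section{Theoretical Tools}

\subsection{Law of the supremum over one window}

We recall some standard facts (see \cite[Chapter II]{BS} and \cite[Chapter 4]{IM}). Let $\tau_b$ be the hitting time of $b$. For $\lambda>0$, let $\psi=\psi_\lambda$ be the increasing positive solution of $L\psi=\lambda\psi$, which is unique up to a constant. Then
\begin{equation}\label{eq:psi}
\E_x\big[\e^{-\lambda\tau_b}\big]=\frac{\psi(x)}{\psi(b)}\quad(x<b),\qquad \pi(b)\psi'(b)=\lambda\int_{-\infty}^b\pi\psi .
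\end{equation}

We write $\langle\cdot,\cdot\rangle$ for the scalar product of $L^2(\pi)$ and $\ind_b$ for the indicator of $]-\infty,b[$. Functions on this half-line are extended by $0$. Let $\e^{-tA_b}$ be the semigroup of $X$ on $]-\infty,b[$, killed at $\tau_b$. The operator $A_b$ is self-adjoint and nonnegative. The functions $\phi$ of its domain satisfy $\phi'\in L^2(\pi)$ and $\phi(b-)=0$. Let $\rho_b$ be the spectral measure of $A_b$ at the vector $\ind_b$. Since $\ind_b$ is not in the domain, \emph{the support of $\rho_b$ is unbounded}. For $x<b$, the time $\tau_b$ has under $\P_x$ a smooth positive density $n_b(\cdot,x)$, and
\[
n_b(t,\cdot)=A_b\e^{-tA_b}\ind_b,\qquad g_b(t):=\langle\ind_b,n_b(t,\cdot)\rangle=\int u\,\e^{-ut}\rho_b(\dd u).
\]

Let $\theta$ be the time at which $X$ reaches its supremum over $[0,t]$. By \cite{CFS}, or \cite[Proposition 5.6]{Fi} applied to $-X$, we have for $x,y<b$ and $0<r<t$
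\begin{equation}\label{eq:CFS}
\P_x\Big(\sup_{[0,t]}X\in\dd b,\ \theta\in\dd r,\ X_t\in\dd y\Big)=n_b(r,x)\,n_b(t-r,y)\,\frac{\dd b}{\pi(b)}\,\dd r\,\pi(y)\dd y .
\end{equation}
Hence $\P_x(S_1\in\dd b,\,X_{T_1}\in\dd y)=K_b(x,y)\,\dd b\,\pi(y)\dd y$, where
\begin{equation}\label{eq:K}
K_b(x,y)=\frac1{\pi(b)}\int\eta(\dd t)\int_0^t n_b(r,x)\,n_b(t-r,y)\,\dd r .
\end{equation}
We also write $K_b$ for the operator with this kernel with respect to $\pi$. Finally, we set
\begin{equation}\label{eq:H}
H_\lambda(b)=\E\big[\e^{-\lambda\tau_b};X_0<b\big]=\frac1{\psi(b)}\int_{-\infty}^b\pi\psi=\frac{\pi(b)\psi'(b)}{\lambda\psi(b)}=\int\frac{u}{\lambda+u}\,\rho_b(\dd u).
\end{equation}

\begin{lemma}\label{lem:riccati}
The function $H_\lambda$ is the only positive solution on $\R$ of
\begin{equation}\label{eq:riccati}
H'=\pi-\lambda H^2/\pi .
\end{equation}
Moreover, for each $b$ there is a constant $C_b$ such that $H_\lambda(b)\leq C_b\lambda^{-1/2}$ for all $\lambda>0$.
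\end{lemma}

\begin{proof}
By \eqref{eq:H}, $H_\lambda'=\pi-H_\lambda\psi'/\psi$, which is \eqref{eq:riccati}. Let $H$ be a positive solution and $\Pi$ the cumulative distribution function (cdf) of $\pi$. As $H-\Pi$ decreases, $H$ has a limit in $[0,\infty]$ at $-\infty$. If this limit were not zero, the identity $(1/H)'=\lambda/\pi-\pi/H^2$ would make $1/\pi$ integrable at $-\infty$. So every positive solution vanishes at $-\infty$. By \eqref{eq:riccati}, $|H-H_\lambda|$ is nonincreasing, hence zero.

Let $C$ be the maximum of $\pi$ on $[b-1,b]$. On this interval, $H_\lambda'\leq C-\lambda H_\lambda^2/C$. Comparison with the solution $C\lambda^{-1/2}\coth(\sqrt\lambda(x-b+1))$ gives the bound for $\lambda\geq1$. For $\lambda\leq1$, use $H_\lambda\leq1$.
\end{proof}

\subsection{Exponential windows}

Here $\eta$ is exponential with rate $\lambda$, and the volatility $\sigma$ is fixed. We denote by $\Sc_\lambda\pi$ and $\mathcal I_\lambda\pi$ the laws of $S_1(X)$ and $I_1(X)$ when $X$ has density $\pi$.

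\begin{theorem}\label{thm:exp}
The law $\Sc_\lambda\pi$ has the density
\begin{equation}\label{eq:f}
f=\frac{\sigma^2}{2\lambda}\Big(\frac{\psi_\lambda'}{\psi_\lambda}\Big)^2\pi\in\Pc .
\end{equation}
Let $Y$ be the stationary diffusion with volatility $\sigma$ and density $f$.
\begin{itemize}
\item[(a)] The map $\Sc_\lambda$ is a bijection of $\Pc$, with inverse $\mathcal I_\lambda$.
\item[(b)] The sequences $\big(X_{T_{n-1}},S_n(X)\big)_{n\geq1}$ and $\big(I_n(Y),Y_{T_n}\big)_{n\geq1}$ have the same law.
\item[(c)] The generators of $X$ on $L^2(\pi)$ and of $Y$ on $L^2(f)$ are unitarily equivalent.
\item[(d)] For all $\lambda,\lambda'>0$, we have $\Sc_\lambda\Sc_{\lambda'}=\Sc_{\lambda'}\Sc_\lambda$.
\end{itemize}
\end{theorem}

We first establish a symmetric form of the relation between $\pi$ and $f$.

\begin{lemma}\label{lem:sym}
The density of $\Sc_\lambda\pi$ is given by \eqref{eq:f}. For any $\pi,f\in\Pc$ with cdfs $\Pi,F$, each of the relations $f=\Sc_\lambda\pi$ and $\pi=\mathcal I_\lambda f$ is equivalent to
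\begin{equation}\label{eq:sym}
\Pi>F\qquad\text{and}\qquad 2\lambda\,(\Pi-F)^2=\sigma^2\pi f .
\end{equation}
\end{lemma}

\begin{proof}
Both \eqref{eq:f} and \eqref{eq:sym} are preserved by the change of variable, so we take $\sigma^2=2$. Since $H_\lambda(b)=\P(X_0<b\leq S_1)$, the cdf of $S_1$ is $\Pi-H_\lambda$. By \eqref{eq:riccati}, its density is $\lambda H_\lambda^2/\pi$. This gives \eqref{eq:f} and \eqref{eq:sym}. Conversely, under \eqref{eq:sym}, $\Pi-F$ is a positive solution of \eqref{eq:riccati}, so it equals $H_\lambda$ and $f=\Sc_\lambda\pi$. Finally, \eqref{eq:sym} holds for the pair $(\pi,f)$ if and only if it holds for the pair $(f(-\,\cdot),\pi(-\,\cdot))$, and the reflection $x\mapsto-x$ exchanges suprema and infima.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:exp}]
(a) By Lemma \ref{lem:sym} and reflection, $\Sc_\lambda$ and $\mathcal I_\lambda$ map $\Pc$ into itself. The same lemma shows that they are inverse to each other.

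(b) Write $H=\Pi-F$, so that $H'=\pi-f$ and $\psi'/\psi=\lambda H/\pi=f/H$. By \eqref{eq:psi} and \eqref{eq:K},
\[
K_b(x,y)=\frac{\lambda}{\pi(b)}\,\frac{\psi(x)\psi(y)}{\psi(b)^2},\qquad x,y<b .
\]
Thus $(X_0,S_1,X_{T_1})$ has density $j(x,b)j(y,b)/f(b)$, where $j(x,b)=0$ for $x\geq b$ and
\begin{equation}\label{eq:j}
j(x,b)=\frac{\pi(x)f(b)}{H(b)}\exp\Big(-\int_x^b\frac fH\Big)=\frac{\pi(x)f(b)}{H(x)}\exp\Big(-\int_x^b\frac \pi H\Big),\qquad x<b .
\end{equation}
The second equality comes from $(\log H)'=(\pi-f)/H$. The function $j$ is the density of $(X_0,S_1)$, with marginals $\pi$ and $f$.

Now apply this computation to $-Y$, using (a). It exchanges the two expressions in \eqref{eq:j}. Hence $(Y_0,I_1(Y),Y_{T_1})$ has density $j(x,b)j(x,b')/\pi(x)$ at $(b,x,b')$. By the Markov property at the times $T_n$, the two sequences
\[
X_{T_0},\ S_1(X),\ X_{T_1},\ S_2(X),\dots\qquad\text{and}\qquad I_1(Y),\ Y_{T_1},\ I_2(Y),\ Y_{T_2},\dots
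\]
are Markov chains. Both start from $\pi$ and use alternately the kernels $j(x,b)\dd b/\pi(x)$ and $j(x,b)\dd x/f(b)$. They have therefore the same law.

(c) Define $J:L^2(\pi)\to L^2(f)$ by $J\phi(b)=\int j(x,b)\phi(x)\dd x/f(b)$. The two kernels above are $J^*$ and $J$. If $L_Y$ is the generator of $Y$, we obtain
\[
J^*J=\lambda(\lambda-L)^{-1},\qquad JJ^*=\lambda(\lambda-L_Y)^{-1}.
\]
So $J$ and $J^*$ are injective, and the factor $U$ of the polar decomposition $J=U(J^*J)^{1/2}$ is unitary. It conjugates the two resolvents, hence the two generators.

(d) Let $\lambda>\lambda'$, $H=H_\lambda$ and $\widetilde H=H_{\lambda'}$. The last expression in \eqref{eq:H} gives $\widetilde H>H$ and $\lambda H>\lambda'\widetilde H$. Let $F=\Pi-H$ and $\widetilde F=\Pi-\widetilde H$, with densities $f$ and $\widetilde f$, and set
\[
c=\frac{\widetilde H-H}{\lambda H-\lambda'\widetilde H}>0,\qquad G=F-\lambda cH=\widetilde F-\lambda'c\widetilde H .
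\]
Then $(\lambda-\lambda')/(\Pi-G)=\lambda/\widetilde H-\lambda'/H$. Differentiating with \eqref{eq:riccati} gives
\[
G'=\pi-\pi\,\frac{(\lambda-\lambda')(\lambda H^2-\lambda'\widetilde H^2)}{(\lambda H-\lambda'\widetilde H)^2}=\lambda\lambda'c^2\pi .
\]
Since $f=\lambda H^2/\pi$, this reads $(F-G)'=f-\lambda'(F-G)^2/f$. Lemma \ref{lem:riccati}, applied to $f$ and $\lambda'$, shows that $G$ is the cdf of $\Sc_{\lambda'}f$. In the same way, $(\widetilde F-G)'=\widetilde f-\lambda(\widetilde F-G)^2/\widetilde f$, so $G$ is also the cdf of $\Sc_\lambda\widetilde f$.
\end{proof}

\begin{remark}
The diffusion $Y$ of Theorem \ref{thm:main} is unique, because the law of $(Y_{T_1},Y_{T_2})$ determines its density and one resolvent. By (a) and (b), every stationary diffusion sampled at Poisson times is, in law, the sequence of suprema of exactly one diffusion with the same volatility.
\end{remark}

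\begin{remark}
The argument for (c) is the commutation method of \cite{De}. The formula for $G$ is the classical Bianchi permutability formula, in the cross-ratio form found in \cite{NC}.
\end{remark}

\begin{remark}
Take $\sigma^2=\beta$ and the logistic cdf $\Pi(x)=1/(1+\e^{-px})$. Then \eqref{eq:sym} holds for $F=\Pi(\cdot-c)$ with $\sinh(pc/2)=p\sqrt{\beta/(8\lambda)}$. For this diffusion, the whole sequence $(S_n)$ has the law of $(X_{T_n}+c)$.
\end{remark}

\subsection{Markov property}

We now prove Theorem \ref{thm:main}. Let $\heta(u)=\int\e^{-ut}\eta(\dd t)$. The Markov property will force the graph of $1/\heta$ to have one common tangent at all points of the support of $\rho_b$. We need the following lemma.

\begin{lemma}\label{lem:bitangent}
Let $\zeta$ be real analytic on $]0,\infty[$ and not affine. Then the set of points at which the tangent to the graph of $\zeta$ is also tangent at another point is countable.
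\end{lemma}

\begin{proof}
The zeros of $\zeta''$ are isolated. They split $]0,\infty[$ into countably many open intervals $D_i$, on each of which $\zeta'$ has an inverse $u_i$. The tangent of slope $p$ above $D_i$ has intercept $c_i(p)=\zeta(u_i(p))-pu_i(p)$, and $c_i'=-u_i$. For $i\neq j$, the function $c_i-c_j$ is thus strictly monotone on the interval $\zeta'(D_i)\cap\zeta'(D_j)$. So at most one line is tangent above both $D_i$ and $D_j$, and none is tangent twice above the same $D_i$. Adding the tangents at the zeros of $\zeta''$, we find that only countably many lines are tangent twice. Each of them meets the graph in a countable set.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Theorem \ref{thm:exp} gives (iii)$\Rightarrow$(i), and (i)$\Rightarrow$(ii)$\Rightarrow$(iv) is clear. Assume now that $(S_n)$ is Markov of order $k\geq1$, with $\int t^{-1/2}\eta(\dd t)<\infty$ if $k\geq2$. We show that $\eta$ is exponential.

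\medskip\noindent\emph{Step 1: a factorisation identity.}
For $m\geq0$, let $\chi_b^m=\heta(A_b)^m\ind_b$, so that $\chi_b^m(x)=\P_x(\tau_b>T_m)$ for $x<b$. Consider the events
\[
E=\{S_i<S_{m+1}\text{ for }i\leq m\},\qquad E'=\{S_{m+k+i}<S_{m+k}\text{ for }1\leq i\leq n\}.
\]
By \eqref{eq:K}, the Markov property of $X$ and reversibility,
\[
\P\big(E\cap E',\ S_{m+1}\in\dd b_1,\dots,S_{m+k}\in\dd b_k\big)=\langle\chi^m_{b_1},K\chi^n_{b_k}\rangle\,\dd b_1\cdots\dd b_k,\qquad K=K_{b_1}\cdots K_{b_k}.
\]
By assumption, $E$ and $E'$ are independent given $(S_{m+1},\dots,S_{m+k})$. Hence, for almost every $(b_1,\dots,b_k)$ and all $m,n\geq0$,
\begin{equation}\label{eq:factor}
\langle\chi^m_{b_1},K\chi^n_{b_k}\rangle\,\langle\chi^0_{b_1},K\chi^0_{b_k}\rangle=\langle\chi^m_{b_1},K\chi^0_{b_k}\rangle\,\langle\chi^0_{b_1},K\chi^n_{b_k}\rangle .
\end{equation}

\medskip\noindent\emph{Step 2: reduction to $k=1$.}
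Let $k\geq2$. The inequality $s^2\e^{-2s}\leq s/(1+s)$, together with \eqref{eq:H} and Lemma \ref{lem:riccati}, gives
\[
\|n_b(t,\cdot)\|^2=\int u^2\e^{-2ut}\rho_b(\dd u)\leq t^{-2}H_{1/t}(b)\leq C_b\,t^{-3/2}.
\]
Since $\int_0^t(r(t-r))^{-3/4}\dd r$ is a multiple of $t^{-1/2}$, the operator $K_b$ is Hilbert-Schmidt.

Consequently $\Gamma(b)=(K_b,\chi_b^0,\chi_b^1,\dots)$ is a Borel map with values in a separable metric space, namely the product of the Hilbert-Schmidt class and of copies of $L^2(\pi)$. Let $\mathcal G$ be the support of the image of $\pi$ under $\Gamma$. The identities \eqref{eq:factor} are a closed condition on $(\Gamma(b_1),\dots,\Gamma(b_k))$, and they hold almost everywhere. They therefore hold on all of $\mathcal G^k$. As $\Gamma(b)\in\mathcal G$ for almost every $b$, we may take $b_1=\dots=b_k=b$ for almost every $b$.

Fix such a $b$, and let $\mathcal C=\{\phi(A_b)\ind_b:\phi\in L^2(\rho_b)\}$. The function $\heta$ is continuous and injective on $[0,\infty]$. By the Stone-Weierstrass theorem, the $\chi_b^m$ span a dense subspace of $\mathcal C$. Each $n_b(t,\cdot)$ lies in $\mathcal C$, so the self-adjoint operator $K_b$ has its range in $\mathcal C$ and vanishes on $\mathcal C^\perp$. Moreover $\langle\chi_b^0,K_b^k\chi_b^0\rangle>0$, because the kernel is positive. Thus \eqref{eq:factor} says that $K_b^k$ has rank one. By self-adjointness $K_b$ has rank one too, and \eqref{eq:factor} holds with $k=1$.

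\medskip\noindent\emph{Step 3: a common tangent.}
By \eqref{eq:K} and the spectral theorem,
\[
\pi(b)\langle\chi_b^m,K_b\chi_b^n\rangle=\iint\heta(u)^m\,\heta(v)^n\,uv\,\Lambda(u,v)\,\rho_b(\dd u)\rho_b(\dd v),
\]
where $\Lambda$ is the Loewner kernel
\[
\Lambda(u,v)=\int\eta(\dd t)\int_0^t\e^{-ur-v(t-r)}\dd r=\frac{\heta(u)-\heta(v)}{v-u},\qquad\Lambda(u,u)=-\heta\,'(u).
\]
The measure $uv\Lambda(u,v)\rho_b(\dd u)\rho_b(\dd v)$ on $]0,\infty[^2$ is finite for almost every $b$, since its mass is $\pi(b)$ times the density of $S_1$ at $b$. By \eqref{eq:factor} with $k=1$, its image under $(\heta,\heta)$ has the moments of a product measure on $[0,1]^2$. As $\heta$ is injective, it is itself a product measure.

Let $\Sigma_b$ be the support of $\rho_b$ in $]0,\infty[$. The kernel $\Lambda$ is continuous, positive and symmetric, so $\Lambda(u,v)=\alpha(u)\alpha(v)$ on $\Sigma_b^2$, with $\alpha=(-\heta\,')^{1/2}$. In other words,
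\begin{equation}\label{eq:rankone}
\heta(u)-\heta(v)=(v-u)\,\alpha(u)\alpha(v),\qquad u,v\in\Sigma_b .
\end{equation}
Let $v\to\infty$ in the unbounded set $\Sigma_b$. Then $v\alpha(v)\to\heta(u)/\alpha(u)$, so this ratio does not depend on $u\in\Sigma_b$. Put $\zeta=1/\heta$. We have shown that $\zeta'=\alpha^2/\heta^{\,2}$ is equal to a constant $p_b$ on $\Sigma_b$, and \eqref{eq:rankone} becomes $\zeta(v)-\zeta(u)=p_b(v-u)$. Hence, for almost every $b$, a single line is tangent to the graph of $\zeta$ at all points of $\Sigma_b$.

\medskip\noindent\emph{Step 4: conclusion.}
Suppose that $\zeta$ is not affine. By Lemma \ref{lem:bitangent}, there is a countable set $Z$ which contains $\Sigma_b$ for almost every $b$. For such a $b$, the measure $\rho_b$ has an atom in $Z$, so $A_b$ has an eigenvalue in $Z$.

However, a given $u$ is an eigenvalue of $A_b$ for only countably many $b$. Indeed, let $\phi_1$ and $\phi_2$ be eigenfunctions of $A_{b_1}$ and $A_{b_2}$ for $u$. Near $-\infty$, the Wronskian $\pi(\phi_1'\phi_2-\phi_1\phi_2')$ is constant and integrable, hence zero. So all such $b$ are zeros of one nontrivial solution of $L\phi=-u\phi$, and these zeros are isolated.

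This contradiction shows that $\zeta$ is affine. Since $\zeta(0)=1$ and $\zeta$ increases, $\heta(u)=\lambda/(\lambda+u)$ for some $\lambda>0$.
\end{proof}

\section{Applications}

\subsection{Risk measures for daily windows}

Here $\eta=\delta_h$. Let $Q(b,\cdot)$ be the law of $S_2$ given $S_1=b$, and let $(\widetilde S_n)$ be the Markov chain with kernel $Q$ and $\widetilde S_1\sim S_1$. It is the first-order model which reproduces exactly the law of two consecutive suprema. Recall that $\Psi:\R^n\to\R$ is supermodular if $\Psi(s\vee s')+\Psi(s\wedge s')\geq\Psi(s)+\Psi(s')$ for all $s,s'$.

\begin{theorem}\label{thm:risk}
Assume either that $X$ is any stationary diffusion and $n=3$, or that $X$ is a stationary OU process and $n\geq3$. Then, for every bounded Borel supermodular function $\Psi$,
\[
\E\big[\Psi(S_1,\dots,S_n)\big]\leq\E\big[\Psi(\widetilde S_1,\dots,\widetilde S_n)\big].
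\]
Moreover, for every threshold $a\in\R$,
\[
\P(S_1>a,\dots,S_n>a)<\P(\widetilde S_1>a,\dots,\widetilde S_n>a).
\]
\end{theorem}

The reason is that a maximum reached early in the day points to a warm day before and a cool day after, while a late maximum points to the opposite. To make this precise, we set
\[
\nu_{b,r}(\dd x)=\frac{n_b(r,x)\pi(x)}{g_b(r)}\,\dd x,\qquad \vartheta_b(\dd r)=\frac{g_b(r)g_b(h-r)\,\dd r}{\int_0^hg_b(s)g_b(h-s)\dd s},\qquad 0<r<h .
\]
By \eqref{eq:CFS}, given $S_1=b$, the time $\theta$ has law $\vartheta_b$. Given also $\theta=r$, the variables $X_0$ and $X_h$ are independent with laws $\nu_{b,r}$ and $\nu_{b,h-r}$. In particular, since $\vartheta_b$ is symmetric about $h/2$, we can and do take
\[
Q(b,\cdot)=\int\nu_b(\dd x)\,\P_x(S_1\in\cdot),\qquad\nu_b=\int\nu_{b,r}\,\vartheta_b(\dd r).
\]

We need two lemmas. The first one is a standard consequence of total positivity (see \cite{Ka}).

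\begin{lemma}\label{lem:tp}
For $r<r'$, the ratio $n_b(r',x)/n_b(r,x)$ is nonincreasing and not constant in $x<b$. Consequently, if $\phi$ is bounded and nondecreasing on $]-\infty,b[$, then $r\mapsto\nu_{b,r}(\phi)$ is nonincreasing. It is strictly decreasing unless $\phi$ is constant.
\end{lemma}

\begin{proof}
Let $p_r$ be the density of $\e^{-rA_b}$ with respect to $\pi$. By \cite{KM}, it is totally positive of order two:
\begin{equation}\label{eq:tp2}
p_r(x,z)p_r(x',y)\geq p_r(x,y)p_r(x',z),\qquad x<x',\ z<y .
\end{equation}
Moreover $n_b(r,x)=\lim_{y\uparrow b}\pi(b)p_r(x,y)/(b-y)$ (see \cite[Section 4.11]{IM}). Divide \eqref{eq:tp2} by $b-y$, let $y\uparrow b$, and integrate against $n_b(r'-r,z)\pi(z)\dd z$. This gives $n_b(r',x)n_b(r,x')\geq n_b(r,x)n_b(r',x')$. If the ratio were constant, $\e^{-u(r'-r)}$ would be constant on the unbounded set $\Sigma_b$.

Finally, $\nu_{b,r'}(\phi)-\nu_{b,r}(\phi)$ is the covariance of $\phi$ and $\dd\nu_{b,r'}/\dd\nu_{b,r}$ under $\nu_{b,r}$. These functions are monotone in opposite directions, and $\nu_{b,r}$ has a positive density. The covariance is thus nonpositive, and it is negative if $\phi$ is not constant.
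\end{proof}

\begin{lemma}\label{lem:mono}
For an OU process, $Q(b,\cdot)$ is stochastically nondecreasing in $b$.
\end{lemma}

\begin{proof}
After an affine change of space and time, $\dd X_t=-X_t\dd t+\sqrt2\,\dd B_t$. Set $k_b=g_b/\pi(b)$ and $\kappa_b(t)=\partial_b\log k_b(t)$. We first show that $\kappa_b$ is nonnegative and nondecreasing in $t$.

The process $Z=b-X$ has drift $b-Z$. Let $\P_z^b$ be its law from $z>0$, let $\Omega_t=\{Z>0\text{ on }[0,t]\}$ and $U_b(z,t)=\P^b_z(\Omega_t)$. By the comparison theorem, $U_b(z,t)$ is nondecreasing in $z$ and in $b$. By Girsanov's formula, the density of $\P_z^{b'}$ with respect to $\P_z^b$ up to time $t$ is a constant times
\begin{equation}\label{eq:girsanov}
\exp\Big(\frac{b'-b}{2}\Big(Z_t+\int_0^tZ_s\,\dd s\Big)\Big).
\end{equation}
The function $U_b$ solves $\partial_tU=\partial_z^2U+(b-z)\partial_zU$ on a fixed half-line. By \eqref{eq:girsanov} and parabolic regularity, it is smooth in $(b,z,t)$ away from the corner $z=t=0$. Integration by parts in $g_b(t)=\langle\ind_b,A_b\e^{-tA_b}\ind_b\rangle$ gives $k_b(t)=\partial_zU_b(0,t)$. Hence $\kappa_b\geq0$.

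Under $\P^b_z(\cdot\mid\Omega_t)$, the density of $(Z_{t_1},\dots,Z_{t_m})$, with $t_1<\dots<t_m=t$, is a product of kernels satisfying \eqref{eq:tp2}. By the FKG inequality (see \cite{KR}), nondecreasing functions of this vector are nonnegatively correlated. For $b'>b$, the functional \eqref{eq:girsanov} is nondecreasing. Approximating it by truncated Riemann sums, we see that the law of $Z_t$ given $\Omega_t$ is stochastically nondecreasing in $b$. Therefore
\[
\frac{U_b(z,t+\delta)}{U_b(z,t)}=\E^b_z\big[U_b(Z_t,\delta)\mid\Omega_t\big]
\]
is nondecreasing in $b$. Letting $z\downarrow0$, the same holds for $k_b(t+\delta)/k_b(t)$, that is, $\kappa_b(t+\delta)\geq\kappa_b(t)$.

For $x<b$, let now $e_b(t,x)=\int_0^tn_b(r,x)k_b(t-r)\dd r$. The measure $\nu_b$ is proportional to $e_b(h,x)\pi(x)\dd x$. Denote by a hat the Laplace transform in $t$. We have $\widehat k_b=H_\lambda(b)/\pi(b)$, so \eqref{eq:H} and \eqref{eq:riccati} read
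\[
\frac{\psi'(b)}{\psi(b)}=\lambda\widehat k_b,\qquad\partial_b\widehat k_b=1+b\widehat k_b-\lambda\widehat k_b^{\,2}.
\]
Since $\widehat e_b=\widehat k_b\,\psi(x)/\psi(b)$, we get
\[
\partial_b\widehat e_b=\frac{\psi(x)}{\psi(b)}\big(\partial_b\widehat k_b-\lambda\widehat k_b^{\,2}\big)=\frac{\psi(x)}{\psi(b)}\big(2\partial_b\widehat k_b-b\widehat k_b-1\big).
\]
Inverting the transform gives
\[
\partial_be_b(t,x)=\int_0^tn_b(r,x)k_b(t-r)\big(2\kappa_b(t-r)-b\big)\dd r-n_b(t,x).
\]
To justify this, integrate in $b$ over a compact subinterval of $]x,\infty[$. As $\partial_bk_b\geq0$, Tonelli's theorem shows that the two sides then have the same Laplace transform. The right side is continuous in $(b,t)$ by dominated convergence, because $k_b$ is nondecreasing in $b$ and $0\leq\kappa_b(t-r)\leq\kappa_b(t)$. So the identity holds everywhere, and
\[
\partial_b\log e_b(h,x)=-b+2\,\frac{\int_0^h\kappa_b(h-r)k_b(h-r)n_b(r,x)\dd r}{\int_0^hk_b(h-r)n_b(r,x)\dd r}-\Big(\int_0^hk_b(h-r)\frac{n_b(r,x)}{n_b(h,x)}\dd r\Big)^{-1}.
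\]

By Lemma \ref{lem:tp}, the last integral is nondecreasing in $x$. By the same lemma, the probability proportional to $k_b(h-r)n_b(r,x)\dd r$ decreases in likelihood ratio order as $x$ increases. Since $\kappa_b(h-r)$ is nonincreasing in $r$, the middle term is nondecreasing in $x$ as well. It follows that, for $b<b'$, the ratio $e_{b'}(h,x)/e_b(h,x)$ is nondecreasing in $x<b$. As $\nu_b$ is carried by $]-\infty,b[$, it is stochastically smaller than $\nu_{b'}$. We conclude because $\P_x(S_1\in\cdot)$ is stochastically nondecreasing in $x$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:risk}]
For $2\leq i\leq n$, let $V^i\in\R^n$ be the vector $(S_1,\dots,S_i)$ continued by $n-i$ steps of the kernel $Q$. Then $V^n=(S_1,\dots,S_n)$, and $V^2$ has the law of $(\widetilde S_1,\dots,\widetilde S_n)$. It is enough to prove that $\E[\Psi(V^{i+1})]\leq\E[\Psi(V^i)]$ for $2\leq i\leq n-1$.

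We condition on $S_i=b$. Let $P_r\in\R^{i-1}$ be the first $i-1$ suprema, in reverse order, of the diffusion started from $\nu_{b,r}$. Independently, let $R_r\in\R^{n-i}$ be the first supremum of the diffusion started from $\nu_{b,h-r}$, continued by $Q$. By Lemma \ref{lem:tp} and the comparison theorem, these vectors can be coupled so that $P_r$ is nonincreasing in $r$ and $R_r$ is nondecreasing in $r$. Lemma \ref{lem:mono} is needed here only if $n-i\geq2$, which does not occur for $n=3$. Let $G(r,r')=\E[\Psi(P_r,b,R_{r'})]$. Supermodularity gives
\[
G(r,r)+G(r',r')\leq G(r,r')+G(r',r).
\]
By \eqref{eq:CFS}, the Markov property of $X$ and reversibility,
\[
\E[\Psi(V^{i+1})\mid S_i=b]=\int G(r,r)\,\vartheta_b(\dd r),\qquad\E[\Psi(V^i)\mid S_i=b]=\iint G(r,r')\,\vartheta_b(\dd r)\vartheta_b(\dd r').
\]
Integrating the previous inequality against $\vartheta_b\otimes\vartheta_b$ proves the first claim.

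For the second one, take $\Psi(s)=\prod_m\ind_{\{s_m>a\}}$, which is supermodular, and consider the step $i=n-1$ with $b>a$. Then $G(r,r')=\nu_{b,r}(\phi_{n-2})\,\nu_{b,h-r'}(\phi_1)$, where $\phi_m(x)=\P_x(S_1>a,\dots,S_m>a)$. The function $\phi_1$ is not constant on $]-\infty,b[$, since it equals $1$ above $a$ and is less than $1$ below $a$. For the OU process, every $\phi_m$ is positive and tends to $0$ at $-\infty$, so it is not constant either. By Lemma \ref{lem:tp}, one factor of $G$ is strictly decreasing and the other is strictly increasing. The inequality is thus strict for every $b>a$.
\end{proof}

\begin{remark}
A convex function of a sum of nondecreasing functions of the coordinates is supermodular. So, in the OU model of \cite{BDGMR}, the number of days above a threshold during a season is smaller in convex order for the true suprema than for the first-order chain. This chain also overestimates the expected number of blocks of $\Delta\geq3$ consecutive hot days.
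\end{remark}

\subsection{The Ornstein-Uhlenbeck process with exponential windows}

Let $X$ be the OU process with parameter $(\beta,\mu,l)$, let $\eta$ be exponential with rate $\lambda$, and let $\varphi$ be the standard normal density. We set $q=\lambda/(l\beta)$, $\xi(y)=\sqrt{2l}\,(y-\mu)$ and
\[
w_q(\xi)=\frac{\int_0^\infty s^{q}\,\e^{\xi s-s^2/2}\dd s}{\int_0^\infty s^{q-1}\e^{\xi s-s^2/2}\dd s}.
\]

\begin{proposition}
The suprema $(S_n)$ have the law of $(Y_{T_n})$, where $Y$ is the stationary solution of
\[
\dd Y_t=\Big(l\beta(\mu-Y_t)+\beta\sqrt{2l}\,(w_{q+1}-w_q)(\xi(Y_t))\Big)\dd t+\sqrt\beta\,\dd B_t .
\]
Its density is $\sqrt{2l}\,(\varphi w_q^2)(\xi(y))/q$. For $n\geq1$, the maximal correlation between $(S_i)_{i\leq m}$ and $(S_i)_{i\geq m+n}$ is exactly $\big(\lambda/(\lambda+l\beta)\big)^n$.
\end{proposition}

\begin{proof}
The denominator of $w_q$ is the increasing solution of $\psi''-\xi\psi'=q\psi$, and $w_q'/w_q=w_{q+1}-w_q$. The density and the drift follow from \eqref{eq:f}. By the Markov property, the maximal correlation is the norm of $(\lambda(\lambda-L_Y)^{-1})^n$ on centred functions. By Theorem \ref{thm:exp}(c), $-L_Y$ has the simple eigenvalues $0,l\beta,2l\beta,\dots$ of the OU process.
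\end{proof}

This is an exact counterpart of the mixing bound of \cite{BDGMR}, and it is informative even for adjacent windows. Formula \eqref{eq:j} also gives the likelihood of the suprema through one-dimensional integrals.

The transformation can be iterated, and for the OU process the iterates are related to random matrices. It is known that the largest eigenvalue of the Gaussian Unitary Ensemble is a maximum of independent variables (see \cite[Theorem 3.1]{BA}). Lemma \ref{lem:sym} shows that such variables can be obtained as iterated suprema.

\begin{proposition}
Let $\sigma^2=2$, $f_0=\varphi$ and $f_n=\Sc_nf_{n-1}$ for $n\geq1$. The largest eigenvalue of an $N\times N$ Hermitian matrix with density proportional to $\e^{-\operatorname{tr}M^2/2}$ has the law of the maximum of $N$ independent variables with densities $f_0,\dots,f_{N-1}$.
\end{proposition}

\begin{proof}
Let $p_n$ be the monic orthogonal polynomials for $\varphi$ on $]-\infty,a]$, and let $F_n(a)=\frac1{n!}\int_{-\infty}^ap_n^2\varphi$. By Heine's formula, the cdf of the largest eigenvalue is $F_0\cdots F_{N-1}$. The function $F_n$ tends to $0$ at $-\infty$ and to $1$ at $+\infty$. Since $\partial_ap_n$ has degree less than $n$, we have $F_n'(a)=p_n(a)^2\varphi(a)/n!$. Moreover $p_n(a)>0$, because the zeros of $p_n$ lie below $a$. Integrating $(p_np_{n-1}\varphi)'$ over $]-\infty,a]$ gives
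\[
p_n(a)p_{n-1}(a)\varphi(a)=n!\,\big(F_{n-1}(a)-F_n(a)\big).
\]
Hence $F_{n-1}>F_n$ and $n(F_{n-1}-F_n)^2=F_{n-1}'F_n'$. This is \eqref{eq:sym} with $\lambda=n$, so $F_n'=f_n$ by induction.
\end{proof}

\section{Conclusion and future research directions}

The suprema of a stationary diffusion are a sampled diffusion for exponential windows, and for no other window law. In the exponential case, a diffusion fitted directly to the suprema has the correct volatility and relaxation rates, and its drift can be corrected exactly by taking infima. For daily windows, a first-order chain which matches two consecutive days overestimates short runs of hot days, and runs of any length $n\geq 3$ in the OU model.

Several questions are left open. The condition $\int t^{-1/2}\eta(\dd t)<\infty$ is used only to exclude chains of order at least two, and we do not know whether it can be removed. The proof of Theorem \ref{thm:risk} works for all $n$ as soon as $Q$ is stochastically monotone, so it would be useful to know which drifts have this property. Finally, the indicator that a season contains at least one heat wave is not supermodular, and the sign of the error on its probability remains to be found.

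\end{document}
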